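\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\rbar}{\overline{\mathbb{R}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}

\title{Subadditive Duals over $(R,G)$-Finitely Generated Cones\\ Can Be Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the integer points of a convex cone are generated by finitely many orbits of a finitely generated group of unimodular matrices, the subadditive dual of an integer program over the cone has a finite description. Angulo, Kocuk and Mor\'an suggested that this description might lead to algorithms for the dual. We show that no algorithm works for all such cones. We construct one regular cone in $\rr^8$ that has this property and a polynomial-time membership test. For integer programs over this cone with three equality constraints, whose matrix is the input, the optimal value of the dual is not computable. This remains true when the primal is strictly feasible, strong duality holds and the value is known to be $0$ or $1$. Primal feasibility and dual feasibility are also undecidable. Finally, for feasible programs over this cone that admit an optimal generator subadditive function, no computable function of the data bounds the smallest optimal multiplier.
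\end{abstract}

\section{Introduction}

We are concerned with the conic integer program (IP)
\begin{equation}\label{eq:IP}
\begin{aligned}
z^*:=\inf\ \ & c^Tx\\
\text{s.t.}\ \ & Ax=b\\
& x\in K\cap\zz^n,
\end{aligned}
\end{equation}
where $A\in\zz^{m\times n}$, $b\in\zz^m$, $c\in\zz^n$, and the cone $K\subseteq\rr^n$ is \emph{regular}: closed, convex, pointed and full-dimensional. We write $K_*$ for its dual cone.

The subadditive dual of~\eqref{eq:IP} has one constraint for each generator of the monoid $K\cap\zz^n$. Unless $K$ is rational polyhedral, there are infinitely many. De Loera, Marsters, Xu and Zhang~\cite{DMXZ} proposed to describe them through symmetry. They call $K\cap\zz^n$ \emph{$(R,G)$-finitely generated} if $R\subseteq K\cap\zz^n$ is finite, $G\subseteq GL_n(\zz)$ is a finitely generated group preserving $K$, and each point of $K\cap\zz^n$ is a nonnegative integer combination of vectors $gr$ with $g\in G$ and $r\in R$. Examples include the positive semidefinite cones, certain Lorentz cones~\cite{DMXZ} and certain irrational polyhedral cones~\cite{BDXZ}. For such a cone, Angulo, Kocuk and Mor\'an~\cite[Section~3.4]{AKM} write the dual as
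\begin{equation}\label{eq:dual}
\begin{aligned}
\rho^*:=\sup\ \ & f(b)\\
\text{s.t.}\ \ & f(Agr)\le c^Tgr \qquad g\in G,\ r\in R\\
& f(0)=0,\quad f:\rr^m\to\rr\ \text{subadditive}.
\end{aligned}
\end{equation}
By subadditivity, a feasible $f$ satisfies $f(Ax)\le c^Tx$ for all $x\in K\cap\zz^n$, so $\rho^*\le z^*$. Equality holds under a mild condition.

\begin{prop}[{\cite[Proposition~6]{AKM}, based on \cite{KM}}]\label{prop:strong}
If~\eqref{eq:IP} is feasible and $c-A^T\alpha\in K_*$ for some $\alpha\in\rr^m$, then $\rho^*=z^*$ and the supremum in~\eqref{eq:dual} is attained.
\end{prop}

The paper~\cite{AKM} also extends the \emph{generator subadditive functions} of~\cite{Klabjan,CM} beyond the linear case. For a multiplier $\alpha\in\rr^m$, they are given by
\begin{equation}\label{eq:generator}
F_\alpha(\omega)=\inf\{c^Tx+\alpha^T(\omega-Ax)\,:\,Ax\le\omega,\ x\in K\cap\zz^n\}
\end{equation}
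on the set $\Omega^\le$ of those $\omega$ for which the feasible set in~\eqref{eq:generator} is nonempty.

\begin{prop}[{\cite[Proposition~5]{AKM}}]\label{prop:gen}
Let~\eqref{eq:IP} be feasible. If $F_\alpha$ is real-valued, then it is feasible for the version of~\eqref{eq:dual} whose functions have domain $\Omega^\le$.
\end{prop}

We call $F_\alpha$ \emph{optimal} if it is real-valued and $F_\alpha(b)=z^*$.

It is suggested in~\cite{AKM} that the finite description of~\eqref{eq:dual} might be exploited to solve the dual or to produce cuts. The prospect of algorithms also motivates~\cite{BDXZ}. For all the standard examples, algorithms do exist, for a different reason.

\begin{prop}[\cite{KP}]\label{prop:KP}
If $K$ is a fixed convex cone defined by polynomial inequalities with integer coefficients, then~\eqref{eq:IP} can be solved in polynomial time.
\end{prop}

We show that $(R,G)$-finite generation alone gives no algorithm at all, so that Propositions~\ref{prop:strong} and~\ref{prop:gen} have no effective counterpart on this class of cones. Our results concern one fixed cone $K\subseteq\rr^8$ and programs with $m=3$ rows in which only the matrix $A$ varies.
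\begin{itemize}
\item The cone: $K\cap\zz^8$ is $(R,G)$-finitely generated. In fact, $G$ moves every integer point of $K$ into one rational polyhedral subcone. Membership in $K\cap\zz^8$ can be tested in polynomial time (Theorem~\ref{thm:cone} and Corollary~\ref{cor:K}).
\item The subadditive dual: It is undecidable whether $\rho^*=0$ or $\rho^*=1$, even when $c\in K_*$ and~\eqref{eq:IP} has a feasible solution in $\intr K$. Feasibility of~\eqref{eq:IP} and feasibility of~\eqref{eq:dual} are undecidable as well (Theorem~\ref{thm:dual}).
\item Generator subadditive functions: On feasible programs with $c\in\intr K_*$, an optimal $F_\alpha$ exists, but no computable function of $A$ bounds the smallest optimal multiplier (Theorem~\ref{thm:multiplier}).
\end{itemize}
The assumption $c\in K_*$ in the second item cannot be strengthened to $c\in\intr K_*$ for this cone (Proposition~\ref{prop:solvable}). We do not claim that dimension eight is the smallest possible, and we do not treat the case in which $A$ is fixed and only $b$ varies.

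Undecidability of integer programming with nonconvex quadratic constraints goes back to Jeroslow~\cite{Jeroslow73}. The results closest to our method encode word problems in matrix semigroups~\cite{Paterson}, in free subgroups of $SL_4(\zz)$~\cite{Carvalho}, or in attractors of iterated function systems~\cite{Dube,JK}. In particular, Dube~\cite{Dube} shows that it is undecidable whether an attractor meets a segment. These results ask about a single product of matrices or a single point of a fractal. Two further difficulties arise for~\eqref{eq:IP}. First, a solution may be a sum of many unrelated generators. Second, the generators must produce \emph{all} the integer points of the cone. We overcome both by simulating a tag system with an order-preserving map.

The geometry we use is borrowed. Convex hulls of graphs of order-preserving maps, in a space with a quadratic form of signature $(2,2)$, come from Mess~\cite{Mess}; see also~\cite{DGK}, and~\cite{Fitzpatrick} for the analogous idea in convex analysis. Lemma~\ref{lem:pingpong} is a ping-pong argument for Schottky groups. Polyhedral domains for groups acting on cones are studied by Looijenga~\cite{Looijenga}. We prove directly everything we need of this kind.

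Section~\ref{sec:cone} constructs a four-dimensional cone and its integral generating set. Section~\ref{sec:duality} derives the results on duality. Section~\ref{sec:illustrations} illustrates them with an explicit lower bound, their consequences for constraint generation and cuts, and a case that can be solved.

\section{An $(R,G)$-finitely generated cone in dimension four}\label{sec:cone}

\subsection{Tag systems and fixed words}

\begin{dfn}[2-tag system]
A 2-tag system consists of a finite alphabet $\Delta$, a halting letter $h\in\Delta$, and a word $p(a)$ over $\Delta$ for each $a\in\Delta\setminus\{h\}$. A step replaces a word $aa'w$, where $a,a'\in\Delta$ and $a\ne h$, by $w\,p(a)$.
\end{dfn}

Call an index $e$ \emph{halting} if the $e$-th Turing machine halts on the empty input. The set of halting indices is undecidable.

\begin{thm}[\cite{CockeMinsky}; see also \cite{Rogozhin}]\label{thm:tag}
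There are a 2-tag system and a computable sequence of nonempty words $u_1,u_2,\dots$ with the following property. If $e$ is halting, the computation from $u_e$ reaches a word that begins with $h$. Otherwise, the computation has infinitely many steps.
\end{thm}

Fix such a system. Let $\Sigma=\Delta\cup\{H,j_0,j_1\}$, where $H$ is a new \emph{marker} and $j_0,j_1$ are new \emph{code letters}. Set $p(h)=H$, and let $p(H)$, $p(j_0)$ and $p(j_1)$ be empty. We identify $\Sigma$ with the integers $3,6,\dots,3|\Sigma|$, which orders the letters.

Choose an even number $d$ and a map $\kappa:\Sigma\to\{j_0,j_1\}^d$ that reverses the order: if $a<a'$, then $\kappa(a)$ is lexicographically larger than $\kappa(a')$. The length $d$ will be fixed in Section~\ref{sec:intervals}. Let $\tilde\kappa(a)$ be $\kappa(a)$ written backwards, and define
\[
\phi_i(a)=\begin{cases}\kappa(a)\,p(a)\,\tilde\kappa(a)& i\text{ odd},\\ \kappa(a)\,\tilde\kappa(a)& i\text{ even},\end{cases}
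\qquad\quad \phi(a_1a_2a_3\cdots)=\phi_1(a_1)\phi_2(a_2)\phi_3(a_3)\cdots .
\]
The code letters make $\phi$ monotone. The next lemma shows that they do not disturb the computation.

\begin{lem}\label{lem:word}
For each $e$, there is an infinite word $\mathbf w_e$ over $\Sigma$ such that, for every finite prefix $w$ of $\mathbf w_e$, the word $u_e\phi(w)$ is a strictly longer prefix of $\mathbf w_e$. Moreover:
\begin{enumerate}
\item[(i)] If the computation from $u_e$ has at least $k$ steps, then $H$ is not among the first $2k$ letters of $\mathbf w_e$.
\item[(ii)] If $e$ is halting, then $H$ occurs in $\mathbf w_e$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $w\mapsto u_e\phi(w)$ increases length and preserves the prefix relation. Its iterates, starting from the empty word, therefore converge to an infinite word with $\mathbf w_e=u_e\phi(\mathbf w_e)$. This proves the first assertion.

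Let $\mathbf y=y_1y_2\cdots$ be the finite or infinite word obtained by erasing the code letters from $\mathbf w_e$. Code letters occur in blocks of even length, so every other letter keeps the parity of its position. Hence
$\mathbf y=u_e\,p(y_1)\,p(y_3)\,p(y_5)\cdots$.
We claim that if $u^{(k)}$ is the word reached from $u_e$ after $k$ steps, then
\[
u_e\,p(y_1)\,p(y_3)\cdots p(y_{2k-1})=y_1\cdots y_{2k}\,u^{(k)},
\]
and all letters of this word lie in $\Delta$. This is clear for $k=0$. The left-hand side is a prefix of $\mathbf y$. So if another step is possible, $u^{(k)}$ begins with $y_{2k+1}y_{2k+2}$, and the step removes these two letters and appends $p(y_{2k+1})$. The claim follows by induction, and it implies (i). If $u^{(k)}$ begins with $h$, then $y_{2k+1}=h$, so $p(h)=H$ occurs in $\mathbf y$. This proves (ii).
\end{proof}

\subsection{Intervals and unimodular matrices}\label{sec:intervals}

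A matrix $M=(M_{ij})$ acts on the projective line $\rbar=\rr\cup\{\infty\}$ by $M(s)=(M_{11}s+M_{12})/(M_{21}s+M_{22})$. For $a\in\Sigma\cup-\Sigma$, let
\[
I_a=[a-1,a+1],\qquad M_a=\begin{bmatrix}a&a^2-1\\1&a\end{bmatrix}\in SL_2(\zz),\qquad\text{so that}\quad M_a(s)=a-\frac1{s+a}.
\]
Then $M_a$ maps $\rbar\setminus\intr I_{-a}$ onto $I_a$. Also, $M_aM_{-a}=-\Id$ and $M_{-a}(s)=-M_a(-s)$.

For a nonempty word $w=a_1\cdots a_k$ over $\Sigma$, put $M_w=M_{a_1}\cdots M_{a_k}$ and $I_w=M_{a_1}\cdots M_{a_{k-1}}(I_{a_k})$. The empty word has matrix $\Id$. For $a\in\Sigma$, the matrix $M_a$ has positive entries, and on $[0,\infty]$ the map $M_a$ is increasing with derivative at most $1/9$. Consequently,
\begin{equation}\label{eq:cylinders}
M_w([0,\infty])\subseteq I_w\subseteq[2,\infty),\qquad I_{ww'}\subseteq I_w,\qquad \operatorname{length}(I_w)\le 2\cdot 9^{1-|w|}.
\end{equation}
The intervals $I_w$ with $w$ of a given length are disjoint and ordered lexicographically.

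We need a second family of intervals. For $a\in\Sigma$, let
\[
J_a=\{1/s: s\in I_{\kappa(a)}\}\subseteq(0,1/2],\qquad J_{-a}=-J_a.
\]
Since $\kappa$ reverses the order, the intervals $J_a$ with $a\in\Sigma\cup-\Sigma$ are disjoint and appear in the same order as the intervals $I_a$. Let $\eta>0$ be a lower bound on the distance between any two of them. Appending the same even number of letters $j_0$ to all code words replaces each $J_a$ by a subinterval, which can be made arbitrarily short. We therefore fix $\kappa$ and $\eta$ so that
\begin{equation}\label{eq:small}
\operatorname{dist}(J_a,J_{a'})\ge\eta\quad(a\ne a'),\qquad \operatorname{length}(J_a)\le\eta/4 .
\end{equation}
Let $S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, so that $S(s)=1/s$.

\begin{lem}\label{lem:J}
For all $a\in\Sigma$ and all $i$, the matrix $SM_{\phi_i(a)}S\in SL_2(\zz)$ maps $\rbar\setminus\intr J_{-a}$ into $J_a$.
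\end{lem}

\begin{proof}
Write $\kappa(a)=a_1\cdots a_d$. We have $I_{\kappa(a)}=M_{a_1}\cdots M_{a_d}(\rbar\setminus\intr I_{-a_d})$. Changing signs gives
\[
-I_{\kappa(a)}=M_{-a_1}\cdots M_{-a_d}(\rbar\setminus\intr I_{a_d})=M_{\tilde\kappa(a)}^{-1}(\rbar\setminus\intr I_{a_d}).
\]
Thus $M_{\tilde\kappa(a)}$ maps $\rbar\setminus\intr(-I_{\kappa(a)})$ onto $I_{a_d}\subseteq[0,\infty]$. Next, $M_{p(a)}$ maps $[0,\infty]$ into itself, and $M_{\kappa(a)}$ maps $[0,\infty]$ into $I_{\kappa(a)}$. So $M_{\phi_i(a)}$ maps $\rbar\setminus\intr(-I_{\kappa(a)})$ into $I_{\kappa(a)}$. Conjugating by $S$ completes the proof.
\end{proof}

\subsection{The cone and its integral generating set}

For $\xi,\zeta\in\rr^2$, write $\xi\otimes\zeta=(\xi_1\zeta_1,\xi_1\zeta_2,\xi_2\zeta_1,\xi_2\zeta_2)$. The nondegenerate symmetric form
\[
B(v,v')=v_1v_4'-v_2v_3'-v_3v_2'+v_4v_1'
\]
on $\rr^4$ satisfies $B(\xi\otimes\zeta,\xi'\otimes\zeta')=\det(\xi,\xi')\det(\zeta,\zeta')$. It is therefore preserved by $M\otimes M'$ for all $M,M'\in SL_2(\zz)$. For a cone $X\subseteq\rr^4$, let $X^\circ=\{v:B(v,v')\ge0\text{ for all }v'\in X\}$. Define
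\[
\pi(s,t)=(s,1)\otimes(t,1),\qquad \pi_\infty=(1,0)\otimes(1,0),\qquad \ell(v)=B(v,\pi_\infty)=v_4,
\]
and note that
\begin{equation}\label{eq:monotone}
B(\pi(s,t),\pi(s',t'))=(s-s')(t-t').
\end{equation}

Let $\Gamma=(\Sigma\cup-\Sigma)\setminus\{H,-H\}$. We consider the cones
\[
C_a=\cone\{\pi(s,t):s\in I_a,\ t\in J_a\}\quad(a\in\Gamma\cup\{H\}),\qquad P=\sum_{a\in\Gamma\cup\{H\}}C_a .
\]
Each $C_a$ is a full-dimensional rational simplicial cone, generated by the images of the four corners of $I_a\times J_a$. Hence $P$ is a rational polyhedral cone. The function $\ell$ is positive on $P\setminus\{0\}$, so $P$ is pointed and $\pi_\infty\in P^\circ=\bigcap_aC_a^\circ$.

We now define the group. For $a\in\Sigma\setminus\{H\}$, let
\[
g_{i,a}=M_a\otimes SM_{\phi_i(a)}S,\qquad g_{i,-a}=g_{i+1,a}^{-1}.
\]
These matrices lie in $GL_4(\zz)$, preserve $B$, and depend on $i$ only through its parity. For a word $w=a_1\cdots a_k$ over $\Gamma$, put $g_w=g_{1,a_1}g_{2,a_2}\cdots g_{k,a_k}$. Deleting two adjacent letters $a,-a$ does not change $g_w$, and we call $w$ \emph{reduced} if it has no such pair. If $|w|$ is even, then $g_wg_{w'}=g_{ww'}$ for every $w'$, and $g_w^{-1}=g_{(-a_k)\cdots(-a_1)}$. Hence
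\[
G_0=\{g_w:\ w\text{ reduced},\ |w|\text{ even}\}
\]
is a group, generated by the finitely many $g_w$ with $|w|=2$. For a word $w$ over $\Sigma\setminus\{H\}$, we have
\begin{equation}\label{eq:positive}
g_w=M_w\otimes SM_{\phi(w)}S .
\end{equation}

\begin{lem}\label{lem:pingpong}
Let $a,a'\in\Gamma\cup\{H\}$ be distinct, and let $w=a_1\cdots a_k$ be a nonempty reduced word over $\Gamma$.
\begin{enumerate}
\item[(i)] $C_{a'}\subseteq C_a^\circ$.
\item[(ii)] If $\mu\in C_a$, $\mu'\in C_{a'}$ and $\ell(\mu)=\ell(\mu')=1$, then $B(v,\mu+\mu')\ge\frac\eta2\,\ell(v)$ for all $v\in P$.
\item[(iii)] $g_w(C_{-a_k}^\circ)\subseteq C_{a_1}$.
\item[(iv)] $\ell(g_w\pi_\infty)\ge2^{k-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
The intervals $I_a$ have length $2$ and mutual distances at least $1$, and they are ordered like the $J_a$. By~\eqref{eq:small}, the product~\eqref{eq:monotone} is thus at least $\eta$ for points in different rectangles $I_a\times J_a$. It is at least $-\eta/2$ for points in the same rectangle. The first bound gives (i). By bilinearity, it suffices to check (ii) when $v$, $\mu$ and $\mu'$ are of the form $\pi(s,t)$. Then $v$ shares its rectangle with at most one of $\mu$ and $\mu'$, and (ii) follows.

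To prove (iii), associate with an interval $I=[s_1,s_2]$ the planar cones
\[
\hat I=\cone\{(s_1,1),(s_2,1)\},\qquad \check I=\cone\{(s_2,1),-(s_1,1)\}.
\]
They are dual to each other under the pairing $\det(\xi,\xi')$, where $\xi\in\check I$ and $\xi'\in\hat I$. Taking dual bases shows that $C_a^\circ$ is generated by the vectors $\xi\otimes\zeta$ with $\xi\in\check I_a$ and $\zeta\in\check J_a$. The nonzero vectors of $\check I$ form a connected set, and they represent the points of $\rbar\setminus\intr I$.

Let $a\in\Sigma\setminus\{H\}$. By the last observation, $M_a$ maps $\check I_{-a}$ into one of the cones $\pm\hat I_a$. By Lemma~\ref{lem:J}, $SM_{\phi_i(a)}S$ maps $\check J_{-a}$ into one of the cones $\pm\hat J_a$. So $g_{i,a}$ maps $C_{-a}^\circ$ into one of $\pm C_a$. Now $\pi_\infty\in C_{-a}^\circ$, the vector $g_{i,a}\pi_\infty$ is nonnegative and nonzero, and $C_a\subseteq\rr^4_+$. Therefore $g_{i,a}(C_{-a}^\circ)\subseteq C_a$. Since $g_{i,a}$ preserves $B$, taking duals gives $C_a^\circ\subseteq g_{i,a}(C_{-a})$, that is, $g_{i,a}^{-1}(C_a^\circ)\subseteq C_{-a}$. We conclude that
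\[
g_{i,a}(C_{-a}^\circ)\subseteq C_a\qquad\text{for all }a\in\Gamma\text{ and all }i.
\]
As $w$ is reduced, (i) gives $C_{a_{i+1}}\subseteq C_{-a_i}^\circ$ for $i<k$. Applying the factors of $g_w$ from right to left proves (iii).

For (iv), write $g_w=\pm(M_{a_1}\cdots M_{a_k})\otimes U$ with $U\in SL_2(\zz)$. By (iii), $\ell(g_w\pi_\infty)>0$. Up to sign, this number is the product of the lower left entries of $M_{a_1}\cdots M_{a_k}$ and of $U$. The second entry is thus a nonzero integer. To bound the first, note that the first column of $M_{a_k}$ is $(a_k,1)$, with $a_k\in I_{a_k}$. If $s\in I_{a_{i+1}}$, then
\[
M_{a_i}\begin{bmatrix}s\\1\end{bmatrix}=(s+a_i)\begin{bmatrix}M_{a_i}(s)\\1\end{bmatrix},\qquad |s+a_i|\ge2,\qquad M_{a_i}(s)\in I_{a_i},
\]
because $a_i+a_{i+1}$ is a nonzero multiple of $3$. So the first entry has absolute value at least $2^{k-1}$.
\end{proof}

Our cone is the largest $G_0$-invariant subset of $P$, namely
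\[
K_0=\bigcap_{g\in G_0}gP .
\]

\begin{thm}\label{thm:cone}
The cone $K_0\subseteq\rr^4$ is regular and $G_0$-invariant, and it has the following properties.
\begin{enumerate}
\item[(i)] $g_wC_H\subseteq K_0$ for every word $w$ over $\Gamma$, and $g\pi_\infty\in K_0^\circ$ for every $g\in G_0$.
\item[(ii)] There is a rational polyhedral cone $\Pi_0\subseteq K_0$ with $K_0\cap\zz^4=\bigcup_{g\in G_0}g(\Pi_0\cap\zz^4)$.
\item[(iii)] Membership in $K_0\cap\zz^4$ can be tested in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly $K_0$ is a closed, convex, pointed and $G_0$-invariant cone. By parts (i) and (iii) of Lemma~\ref{lem:pingpong}, $g_wC_H\subseteq P$ for every reduced word $w$, and hence for every word. If $|w'|$ is even, then $g_{w'}g_wC_H=g_{w'w}C_H\subseteq P$. Thus $g_wC_H\subseteq K_0$. In particular, $K_0$ contains $C_H$ and is full-dimensional. For $v\in K_0$ and $g\in G_0$, we have $B(v,g\pi_\infty)=\ell(g^{-1}v)\ge0$. This proves (i).

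For (ii), fix an even $N\geq 2$ with $2^{N-1}\ge4/\eta$. Let $\Pi_0$ be the set of all $v\in\rr^4$ such that
\begin{align}
g_w^{-1}v&\in P &&\text{for all reduced $w$ of even length at most $N$,}\label{eq:Pi1}\\
\ell(g_w^{-1}v)&\ge\ell(v)/2&&\text{for all reduced $w$ of length $N$.}\label{eq:Pi2}
\end{align}
This is a rational polyhedral cone. The empty word in~\eqref{eq:Pi1} gives $\Pi_0\subseteq P$.

We claim that $\Pi_0\subseteq K_0$. Let $v\in\Pi_0$. We must show that $g_{ww'}^{-1}v\in P$ whenever $ww'$ is reduced, $|w|=N$, and $|w'|$ is even and positive. Since $P^{\circ\circ}=P$, it suffices to prove that $B(g_w^{-1}v,g_{w'}r)\ge0$ for all $r\in P^\circ$. Let $a$ be the first letter of $w'$. By Lemma~\ref{lem:pingpong}(iii), $g_{w'}r\in C_a$. So it suffices to prove that $B(g_w^{-1}v,\mu)\ge0$ for all $\mu\in C_a$ with $\ell(\mu)=1$.

Let $a_N$ be the last letter of $w$, and put $\lambda=\ell(g_w^{-1}\pi_\infty)$ and $\mu'=g_w^{-1}\pi_\infty/\lambda$. Parts (iii) and (iv) of Lemma~\ref{lem:pingpong}, applied to the inverse word, give $\mu'\in C_{-a_N}$ and $\lambda\ge2^{N-1}$. Moreover, $a\ne-a_N$ and $B(g_w^{-1}v,\mu')=B(v,\pi_\infty)/\lambda=\ell(v)/\lambda$. By~\eqref{eq:Pi1}, Lemma~\ref{lem:pingpong}(ii) and~\eqref{eq:Pi2},
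\[
B(g_w^{-1}v,\mu)\ \ge\ \frac\eta2\,\ell(g_w^{-1}v)-\frac{\ell(v)}\lambda\ \ge\ \Big(\frac\eta4-2^{1-N}\Big)\ell(v)\ \ge\ 0 .
\]
This proves the claim.

Now let $v\in K_0\cap\zz^4$. On the $G_0$-orbit of $v$, the function $\ell$ takes nonnegative integer values. A point of the orbit that minimizes $\ell$ satisfies~\eqref{eq:Pi1} and~\eqref{eq:Pi2}. Together with the claim, this proves (ii).

For (iii), let $v\in\zz^4$. Reject if~\eqref{eq:Pi1} fails, and accept if both~\eqref{eq:Pi1} and~\eqref{eq:Pi2} hold. Otherwise, replace $v$ by a vector $g_w^{-1}v$ that violates~\eqref{eq:Pi2}, and repeat. The answer is correct by invariance and by the claim. Each replacement stays in $P$, where $\|v\|=O(\ell(v))$, and it at least halves the nonnegative integer $\ell(v)$. The number of rounds is therefore logarithmic in the size of the entries.
\end{proof}

We identify a symmetric $2\times2$ matrix $Y$ with the vector $(Y_{11},Y_{12},Y_{22})$, and write $\mathbb S^2_+\subseteq\rr^3$ for the positive semidefinite cone. From now on,
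\begin{equation}\label{eq:K}
K=K_0\times\mathbb S^2_+\times\rr_+\subseteq\rr^8,
\end{equation}
and its points are written $x=(v,Y,\tau)$.

\begin{cor}\label{cor:K}
The cone $K$ is regular, $K\cap\zz^8$ is $(R,G)$-finitely generated, and membership in $K\cap\zz^8$ can be tested in polynomial time. Moreover, $G$ moves each point of $K\cap\zz^8$ into one rational polyhedral cone $\Pi\subseteq K$.
\end{cor}

\begin{proof}
We use the classical reduction of binary quadratic forms. The finitely generated group $GL_2(\zz)$ acts unimodularly on $\mathbb S^2_+$ by $Y\mapsto UYU^T$. In the orbit of an integral $Y\succeq0$, take a matrix of least trace with $Y_{12}\ge0$. Subtracting one basis vector from the other cannot decrease the trace. Hence this matrix lies in
\[
\Pi_1=\{Y:0\le2Y_{12}\le\min\{Y_{11},Y_{22}\}\}\subseteq\mathbb S^2_+ .
\]
Let $G$ be the image of $G_0\times GL_2(\zz)$ acting on the first two factors of $K$, and let $\Pi=\Pi_0\times\Pi_1\times\rr_+$. By Gordan's lemma, $\Pi\cap\zz^8$ has a finite generating set $R$. All assertions now follow from Theorem~\ref{thm:cone}.
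\end{proof}

\section{Duality for conic integer programs over the cone $K$}\label{sec:duality}

\subsection{A matrix inequality that detects halting}

The cone does not depend on the index $e$. The input word $u_e$ enters only through the quadratic map
\[
\gamma_e(\xi)=(M_{u_e}S\xi)\otimes\xi,\qquad \xi\in\rr^2 .
\]
For $v\in\rr^4$, let $T_ev$ be the symmetric $2\times2$ matrix defined by
\begin{equation}\label{eq:T}
\xi^T(T_ev)\,\xi=-2B(v,\gamma_e(\xi))\qquad\text{for all }\xi\in\rr^2 .
\end{equation}
Then $T_e$ is an integral $3\times4$ matrix that can be computed from $e$; see~\eqref{eq:explicit}. Writing $M_{u_e}=(q_{ij})$, we have
\begin{equation}\label{eq:curve}
\gamma_e(t,1)=(q_{21}+q_{22}t)\ \pi\big(M_{u_e}(1/t),\,t\big)\qquad\text{for }t\ge0,
\end{equation}
and the scalar factor is positive. The next lemma shows that a long computation produces a point of $K_0^\circ$ close to the curve in~\eqref{eq:curve}.

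\begin{lem}\label{lem:close}
Suppose that the computation from $u_e$ has at least $k\ge1$ steps. Then there are $s\in\rr$ and $t\in(0,1/2]$ such that $\pi(s,t)\in K_0^\circ$ and $|s-M_{u_e}(1/t)|\le2\cdot9^{1-2k}$.
\end{lem}

\begin{proof}
Let $w$ be the prefix of $\mathbf w_e$ of length $2k$. By Lemma~\ref{lem:word}(i), it does not contain $H$, so $g_w\in G_0$. By~\eqref{eq:positive}, $g_w\pi_\infty$ is a positive multiple of $\pi(s,t)$, where $s=M_w(\infty)$ and $t=1/M_{\phi(w)}(0)$. Theorem~\ref{thm:cone}(i) gives $\pi(s,t)\in K_0^\circ$. By~\eqref{eq:cylinders}, $t\in(0,1/2]$ and $s\in I_w$. Since $w$ is a prefix of $u_e\phi(w)$, the point $M_{u_e}(1/t)=M_{u_e\phi(w)}(0)$ also lies in $I_w$. The length bound in~\eqref{eq:cylinders} completes the proof.
\end{proof}

\begin{prop}\label{prop:alternative}
\begin{enumerate}
\item[(i)] If $e$ is halting, then $T_ev\succeq\Id$ for some $v\in K_0\cap\zz^4$.
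\item[(ii)] If $e$ is not halting, then there is a unit vector $\xi\in\rr^2$ such that $\xi^T(T_ev)\,\xi\le0$ for all $v\in K_0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $w$ be the prefix of $\mathbf w_e$ that precedes the first occurrence of $H$. By Lemma~\ref{lem:word}, $u_e\phi(w)=wHw'$ for some word $w'$ over $\Sigma$. Take any positive vector $\zeta\in\zz^2$ with $\zeta_1/\zeta_2\in I_{\kappa(H)}$. Both $M_{Hw'}\zeta$ and $S\zeta$ are positive vectors, and the ratios of their coordinates lie in $I_H$ and $J_H$, respectively. Hence $M_{Hw'}\zeta\otimes S\zeta\in C_H$. By Theorem~\ref{thm:cone}(i) and~\eqref{eq:positive}, the cone $K_0$ contains
\[
g_w(M_{Hw'}\zeta\otimes S\zeta)=M_{wHw'}\zeta\otimes SM_{\phi(w)}\zeta=M_{u_e}M_{\phi(w)}\zeta\otimes SM_{\phi(w)}\zeta=\gamma_e(SM_{\phi(w)}\zeta).
\]
Two linearly independent choices of $\zeta$ give linearly independent vectors $\xi',\xi''\in\zz^2$ with $\gamma_e(\xi'),\gamma_e(\xi'')\in K_0$. Let $v=\gamma_e(\xi')+\gamma_e(\xi'')\in K_0\cap\zz^4$. Since $\det(M_{u_e}S)=-1$, equation~\eqref{eq:T} yields
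\[
\xi^T(T_ev)\,\xi=2\det(\xi',\xi)^2+2\det(\xi'',\xi)^2 .
\]
So $T_ev$ is positive definite, and a large integer multiple of $v$ has the required property.

(ii) Lemma~\ref{lem:close} applies for every $k$ and gives points $\pi(s_k,t_k)\in K_0^\circ$. Along a subsequence, $t_k$ converges to some $t\in[0,1/2]$, and then $s_k\to M_{u_e}(1/t)$. As $K_0^\circ$ is closed, \eqref{eq:curve} gives $\gamma_e(t,1)\in K_0^\circ$. By~\eqref{eq:T}, we may take $\xi=(t,1)/\|(t,1)\|_2$.
\end{proof}

\subsection{The subadditive dual}

We consider three families of programs over the cone~\eqref{eq:K}:
\begin{align}
&\inf\{\tau\ :\ T_ev-Y+\tau\,\Id=\Id,\ \ (v,Y,\tau)\in K\cap\zz^8\},\label{eq:P1}\\
&\inf\{-\tau\ :\ T_ev-Y-\tau\,\Id=0,\ \ (v,Y,\tau)\in K\cap\zz^8\},\label{eq:P2}\\
&\inf\{v_4+\tr Y+\tau\ :\ T_ev-Y=\Id,\ \ (v,Y,\tau)\in K\cap\zz^8\}.\label{eq:P3}
\end{align}
Each is of the form~\eqref{eq:IP} with $A\in\zz^{3\times8}$ computable from $e$. Within each family, $b$ and $c$ are fixed. In~\eqref{eq:P1} and~\eqref{eq:P3}, we have $b=(1,0,1)$.

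\begin{thm}[Undecidability of the dual]\label{thm:dual}
\begin{enumerate}
\item[(i)] Program~\eqref{eq:P1} has $c\in K_*$ and a feasible solution in $\intr K$, and its dual~\eqref{eq:dual} has a linear optimal solution. We have $\rho^*=z^*=0$ if $e$ is halting, and $\rho^*=z^*=1$ otherwise.
\item[(ii)] Program~\eqref{eq:P2} is feasible. Its dual~\eqref{eq:dual} is feasible if and only if $e$ is not halting.
\item[(iii)] Program~\eqref{eq:P3} is feasible if and only if $e$ is halting.
\end{enumerate}
Consequently, over the fixed cone $K$ and with $m=3$, no algorithm computes $\rho^*$, decides the feasibility of~\eqref{eq:dual}, or decides the feasibility of~\eqref{eq:IP}.
\end{thm}

\begin{proof}
In~\eqref{eq:P1}, we have $c\in K_*$ because $\tau\ge0$ on $K$. Take an integral $v\in\intr K_0$, a large integer $\tau$, and $Y=T_ev+(\tau-1)\Id$. This is a feasible solution in $\intr K$.

Suppose that $e$ is halting. Take $v$ from Proposition~\ref{prop:alternative}(i), and let $Y=T_ev-\Id$. The point $(v,Y,0)$ is feasible for~\eqref{eq:P1} and~\eqref{eq:P3}. Since $f=0$ is feasible for the dual of~\eqref{eq:P1}, that program has $\rho^*=z^*=0$. The point $(v,Y,1)$ is feasible for~\eqref{eq:P2} with objective value $-1$. A feasible dual function for~\eqref{eq:P2} would therefore satisfy $0=f(0)\le-1$, so there is none.

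Suppose that $e$ is not halting. Take $\xi$ from Proposition~\ref{prop:alternative}(ii), and let $f(W)=\xi^TW\xi$. This function is linear, and
\[
f(T_ev-Y+\varepsilon\tau\,\Id)\le\varepsilon\tau\qquad\text{for all }(v,Y,\tau)\in K\text{ and }\varepsilon\in\{1,-1,0\}.
\]
For $\varepsilon=1$, this shows that $f$ is feasible for the dual of~\eqref{eq:P1}, with value $f(\Id)=1$. As $(0,0,1)$ is feasible for~\eqref{eq:P1}, we obtain $\rho^*=z^*=1$. For $\varepsilon=-1$, it shows that $f$ is feasible for the dual of~\eqref{eq:P2}. For $\varepsilon=0$, it shows that~\eqref{eq:P3} is infeasible. Finally, $x=0$ is feasible for~\eqref{eq:P2} for every $e$.
\end{proof}

The proof is unchanged if the dual functions are only defined on a set containing $A(K\cap\zz^8)\cup\{b\}$, as is allowed in~\cite{AKM}. The variable $\tau$ plays no role in (iii), so primal feasibility is already undecidable over $K_0\times\mathbb S^2_+\subseteq\rr^7$. Feasibility cannot be harder than this over any $(R,G)$-finitely generated cone: one can enumerate all sums of generators, so the problem reduces to the halting problem.

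\subsection{Generator subadditive functions}

Let $\mathbf 1=(1,1,1)$, and let $\|A\|_{\max}$ denote the largest absolute value of an entry of $A$.

\begin{thm}[Multipliers admit no computable bound]\label{thm:multiplier}
\begin{enumerate}
\item[(i)] For every $e$, the function $F_{\mathbf 1}$ is optimal for~\eqref{eq:P1}. In particular, $F_{\mathbf 1}(b)$ cannot be computed from $A$.
\item[(ii)] Program~\eqref{eq:P3} has $c\in\intr K_*$. Whenever it is feasible, it has an optimal generator subadditive function, and every optimal $F_\alpha$ satisfies $\|\alpha\|_1\ge z^*$.
\item[(iii)] For every computable function $\beta:\zz_+\to\zz_+$, there is a feasible program~\eqref{eq:P3} such that every optimal $F_\alpha$ satisfies $\|\alpha\|_1>\beta(\|A\|_{\max})$.
\end{enumerate}
\end{thm}

\begin{proof}
Consider any feasible program~\eqref{eq:IP} with $c\in K_*$, and let $\alpha=\sigma\mathbf 1$ with $\sigma\ge z^*$. The objective in~\eqref{eq:generator} is nonnegative on the feasible set, so $F_\alpha$ is real-valued. If $x\in K\cap\zz^8$ satisfies $Ax\le b$ and $Ax\ne b$, then $\alpha^T(b-Ax)\ge\sigma\ge z^*$ by integrality. Hence $F_\alpha(b)=z^*$. Together with Theorem~\ref{thm:dual}(i), this proves (i).

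The objective of~\eqref{eq:P3} is positive on $K\setminus\{0\}$, so $c\in\intr K_*$. The previous paragraph then gives an optimal generator subadditive function. Since $b\ge0$, the point $x=0$ is feasible in~\eqref{eq:generator} for $\omega=b$. Thus $F_\alpha(b)\le\alpha^Tb\le\|\alpha\|_1$ for every $\alpha$, which proves (ii).

If (iii) failed for some $\beta$, then (ii) would give $z^*\le\beta(\|A\|_{\max})$ for every feasible program~\eqref{eq:P3}. The integer points of $P\times\mathbb S^2_+\times\rr_+$ whose objective value is at most this bound form a finite set, which can be listed. Testing each of them for $Ax=b$ and for membership in $K$ would decide whether~\eqref{eq:P3} is feasible. This contradicts Theorem~\ref{thm:dual}(iii).
\end{proof}

\section{Illustrations of our results}\label{sec:illustrations}

\subsection{An explicit lower bound}

Expanding~\eqref{eq:T} with $M_{u_e}=(q_{ij})$, we find that the constraints of~\eqref{eq:P3} are
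\begin{equation}\label{eq:explicit}
\begin{aligned}
2q_{22}v_2-2q_{12}v_4-Y_{11}&=1,\\
-q_{22}v_1+q_{21}v_2+q_{12}v_3-q_{11}v_4-Y_{12}&=0,\\
-2q_{21}v_1+2q_{11}v_3-Y_{22}&=1 .
\end{aligned}
\end{equation}
The whole input thus consists of four positive integers, with $O(|u_e|)$ bits each. Let $q$ be the largest of them. The optimal multipliers grow at least exponentially with the running time of the tag system.

\begin{prop}
Suppose that $e$ is halting and that the computation from $u_e$ has $k\ge1$ steps. Then every optimal $F_\alpha$ for~\eqref{eq:P3} satisfies $\|\alpha\|_1\ge z^*\ge81^k/(54q)$.
\end{prop}

\begin{proof}
Let $(v,Y,\tau)$ be feasible. Take $s$ and $t$ from Lemma~\ref{lem:close}, and put $s'=M_{u_e}(1/t)$. Since $T_ev\succeq\Id$, equation~\eqref{eq:T} gives $B(v,\gamma_e(t,1))\le-1/2$. The scalar factor in~\eqref{eq:curve} is at most $3q/2$, so $B(v,\pi(s',t))\le-1/(3q)$. On the other hand, $B(v,\pi(s,t))\ge0$. Since $|v_3|\le v_4/2$ on $P$, we obtain
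\[
\frac1{3q}\le B(v,\pi(s,t))-B(v,\pi(s',t))=(s-s')(v_4t-v_3)\le2\cdot9^{1-2k}\,v_4 .
\]
Hence $c^Tx\ge v_4\ge81^k/(54q)$, and Theorem~\ref{thm:multiplier}(ii) completes the proof.
\end{proof}

\subsection{Constraint generation and cuts}

A natural approach to~\eqref{eq:dual} is to fix generators of $G$ and keep only the constraints in which $g$ is a product of at most $k$ generators and their inverses. Let $\rho_k$ be the resulting optimal value for program~\eqref{eq:P1}. The truncated problem is the subadditive dual of an integer linear program with columns $Agr$ and costs $c^Tgr\ge0$. That program is feasible, because $(0,0,1)\in R$. By strong subadditive duality for feasible and bounded integer linear programs with rational data~\cite{Johnson,Jeroslow78}, $\rho_k$ equals its optimal value and is therefore computable.

An optimal solution of~\eqref{eq:P1} uses finitely many vectors $gr$, so $\rho_k=\rho^*$ for all large $k$. By Theorem~\ref{thm:dual}(i), however, no computable function of $A$ bounds the first such $k$. The method reaches the optimal value, but no computable stopping rule can recognize it.

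The same example limits the use of dual functions for cuts. The inequality $\tau\ge1$ is valid for~\eqref{eq:P1} exactly when $e$ is not halting, and in that case it is derived from a linear dual feasible function. So no algorithm decides whether this fixed inequality can be obtained from a feasible solution of~\eqref{eq:dual}.

\subsection{A solvable case}

Theorem~\ref{thm:dual}(i) is proved under the hypotheses of Proposition~\ref{prop:strong}. It would be false if the dual hypothesis were made strict.

\begin{prop}\label{prop:solvable}
Let $K$ be the cone~\eqref{eq:K}. There is an algorithm that computes $\rho^*=z^*$ for every feasible program~\eqref{eq:IP} such that $c-A^T\alpha\in\intr K_*$ for some $\alpha\in\rr^m$.
\end{prop}

\begin{proof}
Let $K^{(k)}$ be obtained from $K$ by replacing $K_0$ with the rational polyhedral cone $\bigcap g_wP$, where $w$ runs over the reduced words of even length at most $k$. These closed cones decrease to $K$. We may take $\alpha$ rational. By compactness, $c-A^T\alpha$ is positive on $K^{(k)}\setminus\{0\}$ for some $k$. This condition is decidable for each pair $(\alpha,k)$, so exhaustive search finds such a pair. A second search finds a feasible solution $\hat x$. All optimal solutions lie in the explicitly bounded set
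\[
\{x\in K^{(k)}:(c-A^T\alpha)^Tx\le c^T\hat x-\alpha^Tb\}.
\]
Enumerating its integer points and testing their feasibility gives $z^*$, which equals $\rho^*$ by Proposition~\ref{prop:strong}.
\end{proof}

The feasible programs~\eqref{eq:P3} belong to this class. By Theorem~\ref{thm:dual}(iii), no algorithm solves them within a computable time bound, since running it for that long would decide feasibility.

\begin{thebibliography}{99}

\bibitem{AKM} G.~Angulo, B.~Kocuk, and D.~A. Mor\'an~R. Generator subadditive functions for mixed-integer programs. arXiv:2410.21467, 2024.

\bibitem{BDXZ} G.~Blekherman, J.~A. De~Loera, L.~Xu, and S.~Zhang. Semigroups of integer points in convex cones. arXiv:2504.15537, 2025.

\bibitem{Carvalho} A.~Carvalho. The Post correspondence problem for free groups is undecidable. arXiv:2607.13951, 2026.

\bibitem{CM} K.~K.~H. Cheung and B.~Moazzez. Certificates of optimality for mixed integer linear programming using generalized subadditive generator functions. \emph{Advances in Operations Research}, 2016.

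\bibitem{CockeMinsky} J.~Cocke and M.~Minsky. Universality of tag systems with $P=2$. \emph{Journal of the ACM}, 11(1):15--20, 1964.

\bibitem{DGK} J.~Danciger, F.~Gu\'eritaud, and F.~Kassel. Convex cocompactness in pseudo-Riemannian hyperbolic spaces. \emph{Geometriae Dedicata}, 192:87--126, 2018.

\bibitem{DMXZ} J.~A. De~Loera, B.~Marsters, L.~Xu, and S.~Zhang. Integer points in arbitrary convex cones: The case of the PSD and SOC cones. arXiv:2403.09927, 2024.

\bibitem{Dube} S.~Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7(6):423--444, 1993.

\bibitem{Fitzpatrick} S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proceedings of the Centre for Mathematical Analysis, Australian National University}, 20:59--65, 1988.

\bibitem{Jeroslow73} R.~G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. \emph{Operations Research}, 21(1):221--224, 1973.

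\bibitem{Jeroslow78} R.~G. Jeroslow. Cutting-plane theory: Algebraic methods. \emph{Discrete Mathematics}, 23(2):121--150, 1978.

\bibitem{Johnson} E.~L. Johnson. On the group problem for mixed integer programming. \emph{Mathematical Programming Study}, 2:137--179, 1974.

\bibitem{JK} T.~Jolivet and J.~Kari. Undecidable properties of self-affine sets and multi-tape automata. arXiv:1401.0705, 2014.

\bibitem{KP} L.~Khachiyan and L.~Porkolab. Integer optimization on convex semialgebraic sets. \emph{Discrete \& Computational Geometry}, 23(2):207--224, 2000.

\bibitem{Klabjan} D.~Klabjan. Subadditive approaches in integer programming. \emph{European Journal of Operational Research}, 183(2):525--545, 2007.

\bibitem{KM} B.~Kocuk and D.~A. Mor\'an~R. On subadditive duality for conic mixed-integer programs. \emph{SIAM Journal on Optimization}, 29(3):2320--2336, 2019.

\bibitem{Looijenga} E.~Looijenga. Discrete automorphism groups of convex cones of finite type. \emph{Compositio Mathematica}, 150(11):1939--1962, 2014.

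\bibitem{Mess} G.~Mess. Lorentz spacetimes of constant curvature. \emph{Geometriae Dedicata}, 126:3--45, 2007.

\bibitem{Paterson} M.~S. Paterson. Unsolvability in $3\times3$ matrices. \emph{Studies in Applied Mathematics}, 49:105--107, 1970.

\bibitem{Rogozhin} Y.~Rogozhin. Small universal Turing machines. \emph{Theoretical Computer Science}, 168(2):215--240, 1996.

\end{thebibliography}

\end{document}
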